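\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Xf}{\mathbb X_f}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}
\title{Online Learning of Terminal Cost Functions:\\ Bounded Regret for Linear MPC with Ellipsoidal Terminal Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a law that learns the terminal cost of a constrained model predictive controller (MPC) in closed loop, without excitation and without testing any decrease condition. The setting is a known linear system with polytopic constraints, a nonnegative convex stage cost, a fixed strictly invariant terminal set and, optionally, i.i.d.\ disturbances with a known finite distribution. The terminal cost is a weighted infimal convolution of $d$ convex candidates. The weights are updated from the difference between two consecutive predictions of the same costate. We measure regret against the classical performance bound of the best fixed weights. For a centered ellipsoidal terminal set and smooth candidates with quadratic growth, the expected regret is at most $C\log d$, where $C$ depends only on the curvature of the candidates relative to that set. This holds for every horizon, every running time and every sequence of strictly feasible restarts. The problem remains feasible throughout, and the optimal value function need not be representable. For general convex terminal sets we obtain regret $O(\sqrt{T\log d})$ over $T$ steps. We also show that fitting closed-loop value samples can stall at a suboptimal controller even when the optimal terminal cost is one of two candidates.
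\end{abstract}

\begin{IEEEkeywords}
Model predictive control (MPC), online learning, policy iteration, regret, convex duality.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{M}{odel} predictive control (MPC) optimizes over a short horizon and leaves the remaining cost to a terminal cost function. Classical theory tells us what a given terminal cost $V$ is worth. Call $V$ \emph{compatible} if it satisfies the usual decrease condition on the terminal set. The closed-loop cost is then at most the optimal value $J_V(x_0)$ of the first MPC problem \cite{Mayne}. More generally, if the decrease condition holds up to a residual $\gamma(V)$, the expected cost of $T$ steps is at most $J_V(x_0)+T\gamma(V)$; see, e.g., \cite{Chatterjee}. The difficulty is to find a $V$ that makes this bound small. When constraints are active in the terminal set, the best choice is in general not quadratic.

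Baltussen, Lawrence, Katriniok, Mesbah and Heemels \cite{Baltussen} proposed to refine the terminal cost online by policy iteration (PI), fitting it to bootstrapped samples of the closed-loop cost. For the linear quadratic regulator (LQR) they give conditions for convergence, given data of full rank. For constrained MPC they give safeguards that preserve feasibility and stability. However, samples affected by constraints must be discarded, so the target of learning remains the unconstrained Riccati solution. They also note that their convergence argument may not apply in the constrained case. This leaves a basic question: can a constrained MPC, using only what it encounters in operation, learn a terminal cost that is as good as the best one in its class?

In this paper we answer this question for linear systems by changing both the learning signal and the parameterization. The MPC problems at times $t$ and $t+1$ each predict a costate for time $t+N$. We show that the excess cost of \emph{any} sequence of convex terminal costs is controlled by the revisions of this prediction. The terminal cost used for comparison enters the revision terms linearly, through its Fenchel conjugate. We therefore mix $d$ candidate terminal costs by averaging their conjugates, which gives a terminal cost $V_\theta$, and learn the weights $\theta$ by a multiplicative rule. For an ellipsoidal terminal set and smooth candidates with quadratic growth, we prove
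\begin{equation}\label{eq:intro}
\E\sum_{t=0}^{T-1}\ell(x_t,u_t)\le
\min_\theta\Big\{\sum_k J_{V_\theta}(\xi_k)+T\gamma(V_\theta)\Big\}+C\log d ,
\end{equation}
where the $\xi_k$ are the initial states of the episodes. The expression in braces is the classical guarantee for the fixed terminal cost $V_\theta$. Thus the learning controller attains the best such guarantee in hindsight, up to a constant that is paid once.

The model is assumed known, as in the analysis of \cite{Baltussen}, and the terminal set is not learned. By \emph{regret} we always mean the excess over the minimum in \eqref{eq:intro}. This benchmark is an upper bound on the cost of a fixed MPC, and need not equal that cost. Corollary~\ref{cor:opt} relates it to infinite-horizon optimality.

\subsection{Related Work}

\subsubsection{Terminal Cost Learning}
Terminal costs have been fitted offline by approximate value iteration \cite{MorenoMora} and by regression \cite{Abdufattokhov,Turan}. The resulting performance depends on the accuracy of the fit. Learning MPC \cite{Rosolia} builds terminal ingredients from stored executions of a repeated task and ensures nonincreasing cost. Tuning through a differentiable MPC \cite{Zuliani} is a local search on a nonconvex objective. To our knowledge, no earlier law for learning terminal costs has a guarantee of the form \eqref{eq:intro} under hard constraints and arbitrary restarts.

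Learning from costates goes back to dual heuristic programming \cite{Werbos}. Fairbank and Alonso \cite{Fairbank} point out that learning values without exploration can end at a suboptimal policy. They also show that the standard costate-based rules can diverge under a greedy policy. Using costates is therefore not sufficient by itself.

\subsubsection{Convex Duality and Exponential Weights}
Our mixtures are weighted infimal convolutions \cite{Rockafellar}. For unconstrained quadratics they average the inverse matrices, as in the composite Lyapunov functions of Hu and Lin \cite{HuLin}; see also \cite{Goebel}. Exponential weights, and the fact that a nonpositive mixability gap gives constant regret, are classical \cite{Vovk,CBL}. We handle a one-step feedback delay by the interleaving device of \cite{Weinberger}. In online control, Xu \cite{Xu} applies exponential weights to the simulated trajectories of candidate policies, and uses strong convexity of the costs to pay for learning. Here no candidate is simulated, the stage cost need not be strongly convex, and the required curvature comes from the terminal ingredients.

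\subsection{Contributions}

\textbf{1. A Costate Revision Inequality.}
For linear MPC with convex costs and a fixed strictly invariant terminal set, Theorem~\ref{thm:revision} bounds the closed-loop cost under arbitrarily varying terminal costs. It requires no decrease condition on them and no relation between consecutive ones.

\textbf{2. Bounded Regret without Excitation.}
Theorem~\ref{thm:main} proves \eqref{eq:intro}, with an explicit constant, for ellipsoidal terminal sets and smooth candidates with quadratic growth. It covers deterministic systems and finitely supported i.i.d.\ disturbances. A blockwise version covers zonotopes, and Theorem~\ref{thm:general} gives weaker bounds for arbitrary convex terminal sets.

\textbf{3. Limits of Two Alternatives.}
Fitting value samples can have a suboptimal fixed point at every horizon (Proposition~\ref{prop:stall}). Testing a single quadratic candidate for compatibility is coNP-hard (Proposition~\ref{prop:hard}).

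\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its closed unit ball. The conjugate of $U$ is $U^*(p)=\sup_x\{p^\top x-U(x)\}$, and $\partial U$ is the subdifferential. The probability simplex in $\mathbb R^d$ is $\Theta$, and $\KL(\theta\|\theta')=\sum_i\theta_i\log(\theta_i/\theta'_i)$. If $\theta'$ is uniform, then $\KL(\theta\|\theta')\le\log d$.

\section{MPC with a Varying Terminal Cost}

\subsection{System and Terminal Ingredients}
Consider
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad (x_t,u_t)\in\mathbb Y,
\]
where $x_t\in\mathbb R^n$ and $\mathbb Y$ is a compact polytope. The disturbances are i.i.d.\ with a known distribution of finite support $\mathbb W$. The deterministic case is $\mathbb W=\{0\}$, and all expectations below may then be ignored. We write $\E_t$ for the expectation given $w_0,\dots,w_{t-1}$. The stage cost $\ell$ is convex, nonnegative and finite everywhere. The following assumption holds throughout.

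\begin{assumption}[Strict invariance]\label{ass:inv}
The terminal set $\Xf$ is compact and convex, with $0\in\operatorname{int}\Xf$. For every $x\in\Xf$ there is a $u$ with $(x,u)\in\mathbb Y$ and $Ax+Bu+\mathbb W\subset\operatorname{int}\Xf$.
\end{assumption}

Functions on $\Xf$ are extended by $+\infty$. A \emph{terminal cost} is a bounded, lower semicontinuous, convex function $V$ on $\Xf$ with $V\ge V(0)=0$.

Fix a horizon $N\ge1$. A \emph{plan} at time $t$ is a trajectory of the model over the times $s=t,\dots,t+N$ that starts at $x_t$ and satisfies the constraints $\mathbb Y$. Its input at time $s$ may depend on the disturbances before $s$. The MPC problem is
\begin{equation}\label{eq:mpc}
J_V(x_t)=\inf_{\text{plans}}\ \E_t\Big[\sum_{s=t}^{t+N-1}\ell(\tilde x_s,\tilde u_s)+V(\tilde x_{t+N})\Big].
\end{equation}
It is a convex program on a finite scenario tree, and it contains the constraint $\tilde x_{t+N}\in\Xf$. Define the Bellman operator and the residual by
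\[
(\mathcal TV)(x)=\inf_{u:(x,u)\in\mathbb Y}\big\{\ell(x,u)+\E V(Ax+Bu+w)\big\},\qquad
\gamma(V)=\sup_{x\in\Xf}(\mathcal TV-V)(x).
\]
We use $J$, $\mathcal T$ and $\gamma$ for any bounded function on $\Xf$. For a terminal cost, evaluation at $x=0$ gives $\gamma(V)\ge0$, and $V$ is \emph{compatible} if $\gamma(V)=0$.

\subsection{Episodes}
Time is divided into consecutive episodes of arbitrary lengths, and a last episode may be infinite. At the start of episode $k$ the state is reset to $\xi_k$. Each $\xi_k$ is assumed \emph{strictly feasible}: it admits a plan that ends in $\operatorname{int}\Xf$ in every scenario. The lengths and initial states are arbitrary fixed sequences that the controller does not know in advance. The disturbance $w_t$ is observed after $u_t$ is applied.

At time $t$ the controller chooses a terminal cost $V_t$ from past information, solves \eqref{eq:mpc}, and applies the first input. We put $\ell_t=\ell(x_t,u_t)$. In bounds on the first $T$ steps, $\sum_k$ runs over the episodes that start before $T$, and we regard $T-1$ as the last step of its episode. This does not affect the inputs applied before $T$.

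\medskip
\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Problem Statement:} Choose $V_t$ online, from quantities that the MPC solver already computes, so that the closed loop remains feasible and attains the performance bound of the best terminal cost in a given class.}}

\section{Costate Revisions}

\subsection{Feasibility and Costates}
Denote the optimal plan at time $t$ by $(x_{s|t},u_{s|t})$ and its stage costs by $\ell_{s|t}$. The index $s$ is absolute time.

\begin{lemma}[Feasibility and costates]\label{lem:costate}
For any choice of the terminal costs $V_t$, every $x_t$ is strictly feasible and \eqref{eq:mpc} has a minimizer. For each minimizer there are costates $\lambda_{s|t}$, depending only on the disturbances before $s$, such that $\lambda_{t+N|t}\in\partial V_t(x_{t+N|t})$ and, for $t\le s<t+N$,
\begin{equation}\label{eq:kkt}
(x_{s|t},u_{s|t})\in\operatorname*{arg\,min}_{(x,u)\in\mathbb Y}
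\Big\{\ell(x,u)+\E_s\big[\lambda_{s+1|t}^\top(Ax+Bu+w_s)\big]-\lambda_{s|t}^\top x\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
A feasible problem has a minimizer by compactness and lower semicontinuity. Shift this minimizer and append the input from Assumption~\ref{ass:inv}. The result shows that the successor state is strictly feasible, so the first claim follows by induction within each episode.

The objective is the sum of a finite convex function, the indicator of a polyhedron, and the terminal terms. By strict feasibility, the polyhedron meets the interior of the domain of the terminal terms. Under this condition the subdifferential of the sum is the sum of the subdifferentials \cite[Thm.~23.8]{Rockafellar}. Hence the initial condition and the dynamics have Lagrange multipliers. Dividing each multiplier by the probability of its node gives the costates.
\end{proof}

If the plan or the costates are not unique, any choice may be used. Summing \eqref{eq:kkt} over $s$ shows that, for $t\le\tau\le t+N$ and every plan $(\tilde x,\tilde u)$ from $x_t$ defined up to time $\tau$,
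\begin{equation}\label{eq:opt}
\E_t\Big[\sum_{s=t}^{\tau-1}\ell_{s|t}+\lambda_{\tau|t}^\top x_{\tau|t}\Big]
\le\E_t\Big[\sum_{s=t}^{\tau-1}\ell(\tilde x_s,\tilde u_s)+\lambda_{\tau|t}^\top\tilde x_\tau\Big].
\end{equation}

\subsection{The Revision Inequality}
Define the predicted terminal state, its costate, and the \emph{revised} costate by
\[
z_t=x_{t+N|t},\qquad p_t=\lambda_{t+N|t},\qquad r_t=\lambda_{t+N|t+1}.
\]
If $t$ is the last step of an episode, we set $r_t=0$ instead.

\begin{theorem}[Costate revision inequality]\label{thm:revision}
For any choice of the terminal costs $V_t$, any terminal cost $U$ and any $T\ge1$,
\begin{equation}\label{eq:revision}
\E\sum_{t<T}\ell_t\le\sum_kJ_U(\xi_k)+T\gamma(U)+\E\sum_{t<T}e_t(U),
\end{equation}
where
\[
e_t(U):=z_t^\top(r_t-p_t)-\big(U^*(r_t)-U^*(p_t)\big).
\]
\end{theorem}

\begin{proof}
We use the storage function
\[
W_t=\E_t\Big[\sum_{s=t}^{t+N-1}\ell_{s|t}+p_t^\top z_t-U^*(p_t)\Big].
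\]

\emph{Start of an episode.} Apply \eqref{eq:opt} with $\tau=t+N$, and use $p_t^\top x-U^*(p_t)\le U(x)$. This gives $W_t\le J_U(x_t)$.

\emph{Within an episode.} Suppose that $t$ and $t+1$ belong to the same episode, and put $\tau=t+N$. Consider \eqref{eq:kkt} at the last stage of the plan made at $t+1$. Together with the Fenchel inequality, it gives, for all $(x,u)\in\mathbb Y$,
\[
\ell_{\tau|t+1}+\E_\tau\big[p_{t+1}^\top z_{t+1}-U^*(p_{t+1})\big]-r_t^\top x_{\tau|t+1}
\le\ell(x,u)+\E U(Ax+Bu+w)-r_t^\top x .
\]
The infimum of the right side over $u$ and $x\in\Xf$ is at most
\[
\gamma(U)+\inf_x\{U(x)-r_t^\top x\}=\gamma(U)-U^*(r_t).
\]
Consequently,
\begin{align*}
W_{t+1}&\le\gamma(U)+\E_{t+1}\Big[\sum_{s=t+1}^{\tau-1}\ell_{s|t+1}+r_t^\top x_{\tau|t+1}-U^*(r_t)\Big]\\
&\le\gamma(U)+\E_{t+1}\Big[\sum_{s=t+1}^{\tau-1}\ell_{s|t}+r_t^\top z_t-U^*(r_t)\Big].
\end{align*}
The second step is \eqref{eq:opt} at time $t+1$, with the remainder of the previous plan as the competitor. Since $\ell_{t|t}=\ell_t$, we obtain
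\[
\E[\ell_t+W_{t+1}-W_t]\le\gamma(U)+\E e_t(U).
\]

\emph{End of an episode.} Here $r_t=0$ and $U^*(0)=0$. Because $\ell\ge0$, we have $\ell_t-W_t\le\E_te_t(U)$.

Summing these three estimates over all episodes proves \eqref{eq:revision}.
\end{proof}

If $V_t=U$ for all $t$, then $z_t\in\partial U^*(p_t)$ and $e_t(U)\le0$, which recovers the classical bound. In general, $e_t(U)$ compares two losses, $z_t^\top(r_t-p_t)$ for the controller and $U^*(r_t)-U^*(p_t)$ for $U$. Both are evaluated at costates of the \emph{actual} closed loop. The states that an MPC with terminal cost $U$ would have visited do not appear, and this is why no exploration is needed.

\section{Learning the Terminal Cost}

\subsection{Mixtures of Terminal Costs}
Let $c_1,\dots,c_d$ be terminal costs, called \emph{candidates}, with conjugates $\psi_i=c_i^*$. None of them is assumed compatible. For $\theta\in\Theta$ define the \emph{mixture}
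\begin{equation}\label{eq:mix}
V_\theta(x)=\min\Big\{\sum_i\theta_ic_i(y_i):\ \sum_i\theta_iy_i=x,\ \ y_1,\dots,y_d\in\Xf\Big\}.
\end{equation}

\begin{lemma}[Conjugate of a mixture]\label{lem:mix}
The function $V_\theta$ is a terminal cost, and $V_\theta^*=\sum_i\theta_i\psi_i$. If all $\theta_i>0$ and $p\in\partial V_\theta(z)$, then $z=\sum_i\theta_iy_i$ for points $y_i\in\Xf$ with $\psi_i(p)=p^\top y_i-c_i(y_i)$.
\end{lemma}

\begin{proof}
The first claim follows from convexity and compactness of $\Xf$. In the definition of $V_\theta^*$, the maximization separates over the $y_i$, which gives the formula. Now let the $y_i$ attain \eqref{eq:mix} at $z$. Then
\[
0=V_\theta(z)+V_\theta^*(p)-p^\top z=\sum_i\theta_i\big[c_i(y_i)+\psi_i(p)-p^\top y_i\big].
\]
Every bracket is nonnegative, so every bracket vanishes.
\end{proof}

\subsection{The Learning Law}

\noindent\fbox{\parbox{0.97\linewidth}{\textbf{Costate Learning Algorithm:} Choose $\eta>0$ and positive weights $\theta_0=\theta_1\in\Theta$. For $t=0,1,\dots$:

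\textbf{1. Control.} Solve \eqref{eq:mpc} with $V_t=V_{\theta_t}$ and apply the first input.

\textbf{2. Update.} Once $r_t$ is available, put $g_{t,i}=\psi_i(r_t)-\psi_i(p_t)$ and
\[
\theta_{t+2,i}=\frac{\theta_{t,i}\exp(-\eta\,\E_{t+1}g_{t,i})}{\sum_j\theta_{t,j}\exp(-\eta\,\E_{t+1}g_{t,j})}.
\]}}
\medskip

The revision $r_t$ is computed after $\theta_{t+1}$ has been used, so even and odd times keep separate weights. The weights are carried over between episodes. The expectation $\E_{t+1}$ is a finite sum over the scenario tree. In the deterministic case, each step requires one convex program with $d$ copies of the terminal state, and $2d$ evaluations of a conjugate. Feasibility and constraint satisfaction follow from Lemma~\ref{lem:costate}.

Let $y_{t,i}$ be the points that Lemma~\ref{lem:mix} associates with $(z_t,p_t)$, and define
\[
b_{t,i}=g_{t,i}-y_{t,i}^\top(r_t-p_t).
\]
We have $b_{t,i}\ge0$ because $y_{t,i}\in\partial\psi_i(p_t)$. With bars denoting $\theta_t$-weighted averages over $i$, the \emph{mixability gap} is
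\begin{equation}\label{eq:gap}
m_t:=z_t^\top(r_t-p_t)+\frac1\eta\log\sum_i\theta_{t,i}e^{-\eta g_{t,i}}
=-\bar b_t+\frac1\eta\log\sum_i\theta_{t,i}e^{-\eta(g_{t,i}-\bar g_t)} .
\end{equation}

\begin{lemma}[Exponential weights]\label{lem:ew}
For every $\theta\in\Theta$,
\[
\E\sum_{t<T}e_t(V_\theta)\le\frac2\eta\KL(\theta\|\theta_0)+\E\sum_{t<T}m_t .
\]
\end{lemma}

\begin{proof}
The update, convexity of log-sum-exp, and Lemma~\ref{lem:mix} give
\begin{align*}
\KL(\theta\|\theta_{t+2})-\KL(\theta\|\theta_t)
&=\eta\sum_i\theta_i\E_{t+1}g_{t,i}+\log\sum_i\theta_{t,i}e^{-\eta\E_{t+1}g_{t,i}}\\
&\le\eta\,\E_{t+1}\big[m_t-e_t(V_\theta)\big].
\end{align*}
Take expectations, telescope over even and over odd $t$, and use $\KL\ge0$.
\end{proof}

\subsection{Bounded Regret}
It remains to control $m_t$. In \eqref{eq:gap}, the last term grows with the disagreement between the candidates, while $-\bar b_t$ is a gain. We show that the gain dominates. This does not follow from strong convexity of the $\psi_i$, since the hard terminal constraint makes them affine along certain rays. It is also not enough to treat bounded costates, since the multipliers of the constraints can be large.

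\begin{assumption}[Ellipsoidal terminal set]\label{ass:ball}
After a linear change of state coordinates, $\Xf=\mathbb B$. In these coordinates, each $c_i$ is the restriction to $\mathbb B$ of a convex function on $\mathbb R^n$ with $L$-Lipschitz gradient, and $c_i(y)\ge\frac\sigma2|y|^2$ for some $\sigma>0$. We write $\kappa=L/\sigma$.
\end{assumption}

For example, one may take $c_i(y)=\frac12y^\top P_iy$ with $\sigma I\preceq P_i\preceq LI$.

\begin{lemma}[Disagreement bound]\label{lem:curv}
Let Assumption~\ref{ass:ball} hold, and let $p,\Delta\in\mathbb R^n$ be arbitrary. For each $i$, let $y_i\in\mathbb B$ satisfy $\psi_i(p)=p^\top y_i-c_i(y_i)$, and put $g_i=\psi_i(p+\Delta)-\psi_i(p)$ and $b_i=g_i-y_i^\top\Delta$. Then, for all $i,j$,
\[
(g_i-g_j)^2\le49\kappa L\,(b_i+b_j).
\]
\end{lemma}

\begin{proof}
Since $c_i$ is minimal at $0$, we have $0\le c_i(y)\le\frac L2|y|^2$. In particular $\kappa\ge1$ and $|\psi_i-\psi_j|\le L/2$, so that
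\begin{equation}\label{eq:range}
|g_i-g_j|\le L .
\end{equation}
Assume $\delta:=|\Delta|>0$ and put $\Lambda=L+|p|$. To treat interior and boundary points alike, we lift them to the unit sphere of $\mathbb R^{n+1}$:
\[
\hat y_i=\big(y_i,\sqrt{1-|y_i|^2}\big),\qquad\hat\Delta=(\Delta,0).
\]
Let $\vartheta_i\in[0,\pi]$ be the angle between $\hat y_i$ and $\hat\Delta$, so that $y_i^\top\Delta=\delta\cos\vartheta_i$.

\emph{Step 1: a lower bound on $b_i$.} Optimality of $y_i$ gives $p=\nabla c_i(y_i)+\nu_iy_i$, where $\nu_i\ge0$, and $\nu_i=0$ unless $|y_i|=1$. As $\nabla c_i(y_i)^\top y_i\ge0$, we have $\nu_i\le|p|$. For every unit vector $\hat y=(y,\zeta)$,
\[
c_i(y)-c_i(y_i)-p^\top(y-y_i)\le\tfrac L2|y-y_i|^2+\nu_iy_i^\top(y_i-y)\le\Lambda(1-\hat y_i^\top\hat y).
\]
Here we used $\frac12|y-y_i|^2\le1-\hat y_i^\top\hat y$, and $y_i^\top(y_i-y)=1-\hat y_i^\top\hat y$ when $\nu_i>0$. It follows that $g_i\ge\hat\Delta^\top\hat y-\Lambda(1-\hat y_i^\top\hat y)$. Maximizing over $\hat y$ gives $g_i\ge|\hat\Delta+\Lambda\hat y_i|-\Lambda$, and therefore
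\[
b_i\ge\sqrt{(\Lambda+\delta\cos\vartheta_i)^2+\delta^2\sin^2\vartheta_i}-(\Lambda+\delta\cos\vartheta_i)
\ge\frac{\delta^2\sin^2\vartheta_i}{2(\Lambda+\delta)} .
\]
With $b=b_i+b_j$ and $S=\sin\vartheta_i+\sin\vartheta_j$, this yields
\begin{equation}\label{eq:step1}
\delta^2S^2\le4b(\Lambda+\delta).
\end{equation}

\emph{Step 2: the lifted points lie in a common cap.} Let $v=(p,\sqrt{\sigma L})$, and let $\beta$ be the larger of the angles that $\hat y_i$ and $\hat y_j$ make with $v$. For either index,
\[
v^\top\hat y_i=\psi_i(p)+c_i(y_i)+\sqrt{\sigma L}\sqrt{1-|y_i|^2}\ge\psi_i(p)+\sigma/2 .
\]
If $|p|\le L$, then $\psi_i(p)\ge|p|^2/(2L)$, so $v^\top\hat y_i\ge|v|^2/(2L)$. Hence $\cos\beta\ge1/(2\sqrt\kappa)$, while $\Lambda\le2L$.

If $|p|>L$, then $\psi_i(p)\ge|p|-L/2$ and $|v|\le|p|+\sigma/2$, so $v^\top\hat y_i\ge|v|-L/2$. Hence $\cos\beta\ge1-L/(2|p|)\ge1/2$ and $\tan^2\beta\le4L/|p|$, while $\Lambda\le2|p|$.

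The triangle inequality for angles gives $|\vartheta_i-\vartheta_j|\le2\beta<\pi$. In both cases, $\chi:=\tan(|\vartheta_i-\vartheta_j|/2)$ therefore satisfies
\begin{equation}\label{eq:step2}
1+\chi^2\le4\kappa,\qquad\Lambda\chi^2\le8\kappa L .
\end{equation}

\emph{Step 3: conclusion.} Put $a=|(y_i-y_j)^\top\Delta|$. The sum-to-product formulas give $a=\delta S\chi$. Moreover, $S\ge|\sin(\vartheta_i-\vartheta_j)|=2\chi/(1+\chi^2)$, so $\delta\chi^2\le2\kappa a$. By \eqref{eq:step1} and \eqref{eq:step2},
\[
a^2\le4b(\Lambda\chi^2+\delta\chi^2)\le32\kappa Lb+8\kappa ba .
\]
Thus $a\le\sqrt{32\kappa Lb}+8\kappa b$. With $s=\sqrt{\kappa b/L}$, we obtain
\[
|g_i-g_j|\le a+b\le L\big(\sqrt{32}\,s+9s^2\big).
\]
For $s\le1/7$ the right side is at most $7Ls$. For $s>1/7$, the bound $|g_i-g_j|\le7Ls$ follows from \eqref{eq:range}. Squaring completes the proof.
\end{proof}

\begin{theorem}[Bounded regret]\label{thm:main}
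Let Assumptions~\ref{ass:inv} and~\ref{ass:ball} hold, and run the algorithm with $\eta=1/(49\kappa L)$. For every horizon $N\ge1$ and every sequence of episodes with strictly feasible initial states, the MPC problem is always feasible and the constraints are always satisfied. Moreover, for all $T\ge1$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:main}
\boxed{\ \E\sum_{t<T}\ell(x_t,u_t)\le\sum_kJ_{V_\theta}(\xi_k)+T\gamma(V_\theta)+98\kappa L\,\KL(\theta\|\theta_0).\ }
\end{equation}
For uniform $\theta_0$, the last term is at most $98\kappa L\log d$.
\end{theorem}

\begin{proof}
Feasibility is Lemma~\ref{lem:costate}. Fix $t$ and a scenario. Lemma~\ref{lem:curv}, with $p=p_t$ and $\Delta=r_t-p_t$, gives
\[
\sum_i\theta_{t,i}(g_{t,i}-\bar g_t)^2=\frac12\sum_{i,j}\theta_{t,i}\theta_{t,j}(g_{t,i}-g_{t,j})^2\le49\kappa L\,\bar b_t .
\]
By \eqref{eq:range}, $\eta|g_{t,i}-\bar g_t|\le1$. Since $e^s\le1+s+s^2$ for $|s|\le1$, \eqref{eq:gap} implies
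\[
m_t\le-\bar b_t+\eta\sum_i\theta_{t,i}(g_{t,i}-\bar g_t)^2\le0 .
\]
Now combine Lemma~\ref{lem:ew} with Theorem~\ref{thm:revision} for $U=V_\theta$.
\end{proof}

Given $\sigma$ and $L$, neither the step size nor the last term of \eqref{eq:main} depends on the plant, the stage cost, the constraints $\mathbb Y$, the disturbance, the horizon or the dimension. The mixtures used along the way need not be compatible.

\subsection{Stability and Infinite-Horizon Performance}

\begin{corollary}[Stability without safeguards]\label{cor:stab}
In Theorem~\ref{thm:main}, let $\mathbb W=\{0\}$ and $\ell(x,u)\ge\alpha|x|^2$ with $\alpha>0$, and consider one infinite episode.
\begin{enumerate}
\item If some mixture is compatible, then the total cost is finite and $x_t\to0$.
\item If $V_{\theta_0}$ is compatible, then $\sum_t\ell_t\le J_{V_{\theta_0}}(x_0)$. For $x_0\in\Xf$, this gives $\sum_t|x_t|^2\le\frac L{2\alpha}|x_0|^2$.
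\end{enumerate}
\end{corollary}

\begin{proof}
Let $T\to\infty$ in \eqref{eq:main}, with a compatible $\theta$ in the first case and $\theta=\theta_0$ in the second. On $\Xf$, compatibility gives $J_{V_{\theta_0}}\le V_{\theta_0}\le\frac L2|\cdot|^2$.
\end{proof}

Learning from a compatible initial design thus keeps that design's cost bound, and the state is Lyapunov stable and converges. No damping, dwell time or condition between successive terminal costs is needed. From other initial weights we claim only convergence. In neither case need the optimal value decrease at every step.

\begin{corollary}[Near-optimality]\label{cor:opt}
In Theorem~\ref{thm:main}, let $\theta_0$ be uniform and $\epsilon\ge0$.
\begin{enumerate}
\item Let $h$ be any function on $\Xf$ with $|V_\theta-h|\le\epsilon$ for some $\theta$. Then
\[
\E\sum_{t<T}\ell_t\le\sum_kJ_h(\xi_k)+T\gamma(h)+3\epsilon T+98\kappa L\log d .
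\]
\item Let $\mathbb W=\{0\}$. Let $V^\infty$ be the optimal infinite-horizon cost among trajectories that stay in $\Xf$, and put $\underline\ell(x)=\min\{\ell(x,u):(x,u)\in\mathbb Y\}$. Suppose that some $\theta$ satisfies
\[
(1+\epsilon)V^\infty-\epsilon\underline\ell\le V_\theta\le(1+\epsilon)V^\infty\quad\text{on }\Xf .
\]
Then
\[
\sum_{t<T}\ell_t\le(1+\epsilon)\sum_kJ_{V^\infty}(\xi_k)+98\kappa L\log d .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
In the first case, $\gamma(V_\theta)\le\gamma(h)+2\epsilon$ and $J_{V_\theta}\le J_h+\epsilon$, and there are at most $T$ episodes. In the second case, Bellman's equation $\mathcal TV^\infty=V^\infty$ on $\Xf$ gives
\[
\mathcal TV_\theta\le\mathcal T\big((1+\epsilon)V^\infty\big)\le(1+\epsilon)V^\infty-\epsilon\underline\ell\le V_\theta .
\]
Hence $\gamma(V_\theta)=0$, and also $J_{V_\theta}\le(1+\epsilon)J_{V^\infty}$. Both claims now follow from \eqref{eq:main}.
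\end{proof}

If $h$ solves the average-cost equation $\mathcal Th=h+\gamma^\star$, then $\gamma(h)=\gamma^\star$ is the least average cost attainable inside $\Xf$. In the second part, $J_{V^\infty}(\xi)$ is the optimal infinite-horizon cost among all admissible trajectories that lie in $\Xf$ from time $N$ onward. In both parts, only the \emph{best} approximation error in the class matters.

\begin{remark}[Infinite classes]
Take as candidates an $\epsilon$-net of a larger class, with $\epsilon$ tuned to $T$. The first part of Corollary~\ref{cor:opt} then gives regret $O(\kappa Ln^2\log T)$ against all quadratics with $\sigma I\preceq P\preceq LI$. Uniformly bounded and uniformly Lipschitz convex functions on a cube have nets with $\log d=O(\epsilon^{-n/2})$ \cite{Bronshtein}. For fixed $n,\sigma,L$, this gives regret $O(T^{n/(n+2)})$ against \emph{all} terminal costs allowed by Assumption~\ref{ass:ball}. These nets are too large to be of computational use.
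\end{remark}

\subsection{Other Terminal Sets}
Bounded regret extends to Minkowski sums of ellipsoids if each summand has its own weights.

\begin{corollary}[Sums of ellipsoids and zonotopes]
Let $\Xf=\sum_{j=1}^qE_j\mathbb B_j$ satisfy Assumption~\ref{ass:inv}, where the $\mathbb B_j$ are Euclidean unit balls of any dimensions. On each $\mathbb B_j$, choose candidates as in Assumption~\ref{ass:ball}, with mixtures $V^j_{\theta^j}$, and put
\[
V_\theta(x)=\min\Big\{\sum_jV^j_{\theta^j}(\zeta_j):\ \sum_jE_j\zeta_j=x\Big\}.
\]
Update $\theta^j$ with the costates $E_j^\top p_t$ and $E_j^\top r_t$ and with $\eta=1/(49\kappa L)$. Then \eqref{eq:main} holds with $\sum_j\KL(\theta^j\|\theta_0^j)$ in place of $\KL(\theta\|\theta_0)$.
\end{corollary}

\begin{proof}
As in Lemma~\ref{lem:mix}, $V_\theta^*(p)=\sum_j(V^j_{\theta^j})^*(E_j^\top p)$, and $z_t=\sum_jE_j\zeta_j$ with $E_j^\top p_t\in\partial V^j_{\theta_t^j}(\zeta_j)$. Thus $e_t(V_\theta)$ is a sum of $q$ terms of the same form. Lemma~\ref{lem:ew} and the estimate $m_t\le0$ apply to each of them.
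\end{proof}

With one-dimensional blocks, $\Xf$ is a zonotope. If the candidates and the stage cost are quadratic, \eqref{eq:mpc} is then a quadratic program. For arbitrary terminal sets and nonsmooth candidates we have the following weaker bounds.

\begin{theorem}[General convex terminal sets]\label{thm:general}
Let Assumption~\ref{ass:inv} hold, let $d\ge2$ and $c_i\le G$ on $\Xf$, and let $\theta_0$ be uniform. For $\theta\in\Theta$, put $\mathcal B_T(\theta)=\sum_kJ_{V_\theta}(\xi_k)+T\gamma(V_\theta)$.
\begin{enumerate}
\item With $\eta=\frac2G\sqrt{(\log d)/T}$, we have $\E\sum_{t<T}\ell_t\le\mathcal B_T(\theta)+2G\sqrt{T\log d}$ for all $\theta$.
\item Suppose that $\mathbb W=\{0\}$, $0\in\operatorname{int}\mathbb Y$, $\ell=\frac12(x^\top Qx+u^\top Ru)$ with $Q,R\succ0$, and $\frac\sigma2|y|^2\le c_i(y)\le\frac L2|y|^2$ on $\Xf$ with $\sigma>0$. There is a constant $C$, independent of $d$, $\eta$, $T$ and the episodes, such that for all $\theta$ and $\eta>0$,
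\[
(1-C\eta)\sum_{t<T}\ell_t\le\mathcal B_T(\theta)+\frac{2\log d}\eta .
\]
In particular, if $\eta<1/C$ and some mixture is compatible, then $x_t\to0$ in an infinite episode.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\omega(p)=\max_i\psi_i(p)-\min_i\psi_i(p)$, which is at most $G$. Hoeffding's lemma and \eqref{eq:gap} give
\begin{equation}\label{eq:hoeff}
m_t\le\frac\eta8\big(\omega(p_t)+\omega(r_t)\big)^2\le\frac{\eta G}4\big(\omega(p_t)+\omega(r_t)\big)\le\frac{\eta G^2}2 .
\end{equation}
The first claim follows from Theorem~\ref{thm:revision} and Lemma~\ref{lem:ew}.

For the second claim, all estimates below are uniform in the weights. Every mixture lies between $\frac\sigma2|x|^2$ and $\frac L2|x|^2$ on $\Xf$. For small $x_t$ the zero input sequence is feasible, so the optimal value is $O(|x_t|^2)$. The optimal plan is therefore $O(|x_t|)$, and no constraint is active. The quadratic upper bound and convexity give $|p_t|\le2L|z_t|$. By \eqref{eq:kkt}, $r_{t-1}=Qx_{t+N-1|t}+A^\top p_t$, unless $t$ starts an episode, in which case we have (or set) $r_{t-1}=0$. Since $0\le\psi_i(p)\le|p|^2/(2\sigma)$, there is a constant $C_1$ with
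\[
\omega(p_t)+\omega(r_{t-1})\le C_1\ell_t
\]
whenever $x_t$ lies in a fixed neighborhood of the origin. Outside that neighborhood, the same bound holds after enlarging $C_1$, because $\omega\le G$ and $Q\succ0$. As $r_{T-1}=0$, \eqref{eq:hoeff} gives $\sum_{t<T}m_t\le\frac14\eta GC_1\sum_{t<T}\ell_t$. Theorem~\ref{thm:revision} and Lemma~\ref{lem:ew} conclude the proof.
\end{proof}

\section{Value Fitting and Offline Design}
In this section $\mathbb W=\{0\}$ and $\ell=\frac12(x^\top Qx+u^\top Ru)$ with $Q,R\succ0$.

\subsection{Value Samples Can Confirm a Suboptimal Controller}
The basic PI scheme of \cite[Sec.~II-A]{Baltussen} runs the MPC with a fixed parameter $\bar\theta$. It then chooses the next parameter by fitting $V_\theta(x_t)$ to the samples
\begin{equation}\label{eq:samples}
\ell_t+\dots+\ell_{t+M-1}+V_{\bar\theta}(x_{t+M}).
\end{equation}
Let $P^\star$ and $K^\star$ be the LQR value matrix and gain, and put $A^\star=A+BK^\star$.

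\begin{proposition}\label{prop:stall}
Let $n\ge2$ and $0\in\operatorname{int}\mathbb Y$. Suppose that $(A,B)$ is controllable, $A$ is invertible, and $A^\star$ has a simple real eigenvalue. Let $c_1(x)=\frac12x^\top P^\star x$, and let $\Xf$ be a sublevel set of $c_1$ on which the LQR feedback is admissible. For every $N\ge1$, there are a positive definite quadratic $c_2$ and a state $\xi\in\Xf$ with the following properties for $\bar\theta=(\frac12,\frac12)$.
\begin{enumerate}
\item The closed-loop cost from $\xi$ under $V_{\bar\theta}$ exceeds the optimal cost $c_1(\xi)$.
\item For every $M\ge1$ and $t\ge0$, the only $\theta\in\Theta$ that fits the sample \eqref{eq:samples} exactly is $\bar\theta$.
\end{enumerate}
\end{proposition}

\begin{proof}
The matrix $A^\star=(I+BR^{-1}B^\top P^\star)^{-1}A$ is invertible. Let $A^\star v=\mu v$, where $|v|=1$ and $\mu\ne0$ is the simple real eigenvalue. For $P$ near $P^\star$, let $K(P)$ be the unconstrained receding-horizon gain with terminal matrix $P$. Let $\Pi(P)$ be its closed-loop cost matrix, and let $v(P)$ be the unit eigenvector of $A+BK(P)$ near $v$. These maps are smooth, and $\Pi(P)-P^\star=O(\|P-P^\star\|^2)$. Hence
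\[
F(P)=v(P)^\top\big(P-\Pi(P)\big)v(P)
\]
satisfies $F(P^\star)=0$ and $DF(P^\star)[\Xi]=v^\top\Xi v$. Differentiating the Riccati recursion gives
\[
DK(P^\star)[\Xi]\,v=-\mu^N(R+B^\top P^\star B)^{-1}B^\top\big((A^\star)^{N-1}\big)^\top\Xi v .
\]
By controllability, the range of $(A^\star)^{N-1}B$ is not contained in $\mathbb Rv$. Choose $a\perp v$ with $a^\top(A^\star)^{N-1}B\ne0$, and put $\Xi=av^\top+va^\top$. Then $DF(P^\star)[\Xi]=0$ and $DK(P^\star)[\Xi]v\ne0$. Since $DF(P^\star)\ne0$, the set $\{F=0\}$ contains a curve through $P^\star$ with tangent $\Xi$. On this curve we find $P$ arbitrarily close to $P^\star$ with
\[
F(P)=0,\qquad K(P)v(P)\ne K^\star v(P).
\]

Take $c_2(x)=\frac12x^\top\big(2P^{-1}-(P^\star)^{-1}\big)^{-1}x$. Then $V_{\bar\theta}(x)\ge\frac12x^\top Px$, with equality near the origin. Let $\xi$ be a small nonzero multiple of $v(P)$. The MPC then applies $K(P)$, and every $x_t$ is a nonzero multiple of $\xi$. The first input is not optimal, which proves the first claim. Since $F(P)=0$, the value $V_{\bar\theta}(x_t)$ is the closed-loop cost from $x_t$, so $\bar\theta$ fits \eqref{eq:samples}. Finally, $\theta\mapsto V_\theta(x_t)$ is convex by Lemma~\ref{lem:mix}, and it is strictly smaller at $(1,0)$ than at $\bar\theta$. It therefore takes the value $V_{\bar\theta}(x_t)$ only at $\bar\theta$.
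\end{proof}

Suppose that sufficiently long episodes from $\xi$ are repeated, starting from the weights $\bar\theta$. Value fitting never changes the weights, so its excess cost grows linearly with the number of episodes. From the same weights, Theorem~\ref{thm:main} bounds the total excess cost of the costate law by $98\kappa L\log2$.

\subsection{Testing Compatibility Is Hard}
Since the model is known, one could try to identify the compatible candidates offline. Sufficient tests based on a linear terminal feedback are tractable, but the exact test is not.

\begin{proposition}\label{prop:hard}
Deciding whether $c(x)=\frac12|x|^2$ is compatible on $\Xf=\mathbb B$ is coNP-hard, even when $\mathbb Y=[-1,1]^n\times[0,1]^n$, $B=R=I$, and Assumption~\ref{ass:inv} holds.
\end{proposition}

\begin{proof}
Let $H$ be the adjacency matrix of a graph, let $k$ be a positive integer not exceeding its order, and put $D=k(I+H)-\mathbf 1\mathbf 1^\top$. By the Motzkin--Straus theorem \cite{Motzkin}, $y^\top Dy\ge0$ for all $y\ge0$ if and only if the graph has no independent set of size $k+1$.

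Choose a polynomially bounded integer $\alpha>0$ such that $\alpha I-D$ is diagonally dominant with nonnegative diagonal. Then $\alpha I-D=FF^\top$, where $F$ has polynomially many columns, each a standard basis vector or a sum or difference of two. Pad $F$ with zeros to make it square. Choose a rational $\epsilon>0$ with $\epsilon^2\max\{\alpha,\|F\|^2\}\le\frac12$, and set
\[
A=\epsilon F,\qquad Q=I-\tfrac12A^\top A-\tfrac12\epsilon^2\alpha I\succ0 .
\]
Assumption~\ref{ass:inv} holds with $u=0$. For $x\in\mathbb B$, the minimizer in $\mathcal Tc$ is $u=\frac12(-Ax)_+$, where $(\cdot)_+$ is the entrywise positive part. Substitution gives
\[
(\mathcal Tc-c)(x)=\tfrac14\epsilon^2\big(|(Fx)_+|^2-\alpha|x|^2\big).
\]
Now $\max_{|x|\le1}|(Fx)_+|=\max\{|F^\top y|:y\ge0,\ |y|\le1\}$. Hence $c$ is compatible if and only if $y^\top Dy\ge0$ for all $y\ge0$.
\end{proof}

The learning law competes with every compatible mixture without deciding which mixtures are compatible.

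\section{Example}
A mixture of quadratics can represent a constrained value function exactly. Consider
\[
x_{t+1}=x_t+u_t,\qquad|u_t|\le1,\quad|x_t|\le3,\qquad\ell(x,u)=\tfrac14x^2+\tfrac12u^2,
\]
with $\Xf=[-3,3]$. The optimal input is $-x/2$ for $|x|\le2$ and saturates for $|x|>2$. Substitution in Bellman's equation confirms that
\[
V^\infty(x)=\begin{cases}\frac12x^2,&|x|\le2,\\[2pt]\frac34x^2-|x|+1,&2\le|x|\le3.\end{cases}
\]
The LQR cost $\frac12x^2$ is smaller than $V^\infty$ for $|x|>2$, so it is not compatible on $\Xf$.

Take the candidates $c_1(x)=\frac13x^2$ and $c_2(x)=\frac7{12}x^2$. For $p\ge0$ we have $\psi_1'(p)=\min\{\frac32p,3\}$ and $\psi_2'(p)=\min\{\frac67p,3\}$. Therefore
\[
\tfrac29\psi_1'(p)+\tfrac79\psi_2'(p)=\min\big\{p,\ \tfrac23(p+1),\ 3\big\},
\]
which is the derivative of the conjugate of $V^\infty$. Hence $V^\infty=V_\theta$ for $\theta=(\frac29,\frac79)$.

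After rescaling $\Xf$ to $[-1,1]$, we have $\sigma=6$ and $L=21/2$. With uniform initial weights, the last term of \eqref{eq:main} is less than $300$. Thus, for every horizon and any number of episodes starting anywhere in $[-3,3]$, the total cost exceeds the sum of the optimal constrained infinite-horizon costs by less than $300$. This is an analytical bound, and we have not tried to optimize the constant.

\section{Conclusions}
For constrained linear MPC, the excess cost of a varying terminal cost is controlled by the revisions of one predicted costate. This turns terminal cost learning into an online problem that is linear in the Fenchel conjugate. With an ellipsoidal terminal set and smooth candidates of quadratic growth, exponential weights attain the classical performance bound of the best mixture up to a constant. The law uses steps with active constraints, needs no excitation, and allows finitely supported random disturbances.

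The analysis relies on a known linear model and a fixed strictly invariant terminal set. We do not know whether bounded regret is attainable for general polytopic terminal sets. Learning the terminal set with a comparable guarantee, and treating model errors or nonlinear dynamics, also remain open.

\end{document}
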